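\documentclass[aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\bigO}{\mathcal O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\NG}{\norm{\nabla C}}
\newcommand{\vt}{\vec\theta}
\newcommand{\vd}{\vec\delta}
\newcommand{\vw}{\vec\omega}
\newcommand{\epsM}{\epsilon_{\rm M}}
\newcommand{\epsS}{\epsilon_{\rm S}}

\begin{document}

\title{Recovering the gradient norm of variational landscapes exactly from information content}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information content of a random walk is used to estimate the average gradient norm of variational quantum landscapes.
The existing bounds use the maximum of the information content and a Gaussian model of the slopes.
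For short steps they leave a gap of more than a factor of six, and we show that the upper bound can fail exponentially when the model does not apply.
We prove that the short-step information content, as a function of its threshold, determines the average gradient norm exactly for every landscape.
It even determines the whole distribution of the gradient norm.
After $k$ rounds, an explicit iteration gives lower and upper bounds whose ratio is at most $(1-2^{-k})^{-1/2}$.
The iteration is stable under finite steps, finite samples and shot noise.
For landscapes of bounded degree it needs a number of cost evaluations that is independent of the number of parameters and optimal in high dimension.
We also obtain sharp lower bounds on the gradient norm from a single high value of the information content.
\end{abstract}

\maketitle

\section{Introduction}

A variational quantum algorithm (VQA) minimizes an expectation value over the parameters of a quantum circuit~\cite{vqa}.
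Its prospects depend on the size of the gradient, which is exponentially small on a barren plateau (BP)~\cite{mcclean,cerezo}.
Analytical estimates are available only for particular circuit families.
One would therefore like to read the size of the gradient from cost evaluations, with guarantees that do not depend on the circuit.

Information content (IC) is a feature of classical landscape analysis that suits this task~\cite{vassilev,munoz}.
Each step of a random walk is labeled as rising, falling or flat relative to a threshold $\epsilon$.
The IC $H(\epsilon)$ is an entropy of the changes of label.
P\'erez-Salinas, Wang and Bonet-Monroig~\cite{pwb} discovered a quantitative link between IC and gradients.
Their main theorem places the average gradient norm $\NG$ in an interval computed from the position $\epsM$ and the height $H_M$ of the maximum of $H$.
For $m$ parameters it suggests the proxy $\NG\simeq\epsM\sqrt m$, which Schmitt \emph{et al.}~\cite{schmitt} have used on hardware with up to 102 qubits.
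We know of no later sharpening of these bounds.

Two issues remain.
The interval does not shrink to a point as more data are collected.
Also, its derivation treats the slopes as a single Gaussian variable, although they form a mixture over the values of the gradient norm.
One can avoid IC and average squared slopes or gradient samples directly, as in random gradient-free methods~\cite{nesterov} and in recent trainability tests~\cite{roseler}.
That leaves open how much the IC itself says about the gradient.

In this work we show that, for short steps, it contains everything about the distribution of the gradient norm.
From the curve $H(\cdot)$ alone we construct numbers $G_1,G_2,\dots$ such that every landscape satisfies
\begin{equation}
G_k\le\NG\le\frac{G_k}{\sqrt{1-2^{-k}}}.
\end{equation}
This needs no Gaussian approximation and no condition on $H_M$.
The obstacle is that each value $H(\epsilon)$ depends on two unknown probabilities.
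We show that one of them is an average of the other over larger thresholds, and this turns the inversion into a contraction.
We then extend the bounds to long steps and to finite, noisy data.
Finally, we prove that the maximum of $H$ measures the typical gradient norm, which can be exponentially smaller than $\NG$.

Section~\ref{sec:background} fixes notation and recalls the earlier bounds.
Section~\ref{sec:exact} contains the main theorem and its extensions.
Section~\ref{sec:peak} treats the maximum of the IC, and Section~\ref{sec:conclusions} closes with open questions.
All proofs are collected in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

\subsection{Variational landscapes}

Throughout, $m\ge3$.
A \emph{landscape} is a non-constant real function $C$ on the torus $(\mathbb R/2\pi\mathbb Z)^m$ with a square-integrable weak gradient.
For uniformly random $\vt$ we write
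\begin{equation}
g=\norm{\nabla C(\vt)},\qquad \NG^2=\E g^2=\sum_{i=1}^m{\rm Var}(\partial_iC).
\end{equation}
Following Ref.~\cite{pwb}, we call $\NG$ the average norm of the gradient.

A landscape has \emph{bandwidth} $\Omega$ if every frequency $\vw\in\mathbb Z^m$ in its Fourier series satisfies $\max_i|\omega_i|\le\Omega$.
It has \emph{degree} $D$ if every frequency satisfies $\sum_i|\omega_i|\le D$.
Our main theorem needs neither property.

The motivating example is the cost function of a parameterized quantum circuit,
\begin{equation}\label{eq:cost}
C(\vt)=\langle\psi_0|U^\dagger(\vt)\,\hat O\,U(\vt)|\psi_0\rangle,\qquad U(\vt)=\prod_{i=1}^m e^{-{\rm i}\theta_iV_i}W_i ,
\end{equation}
with fixed unitaries $W_i$ and Hermitian generators $V_i$.
It has bandwidth $\Omega$ if the eigenvalue differences of each $V_i$ are integers of size at most $\Omega$.
For Pauli rotations, $\Omega=1$.

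\subsection{Information content of a random walk}

For $\epsilon>0$, the \emph{symbol} of a real number $x$ is $+$ if $x>\epsilon$, is $-$ if $x<-\epsilon$, and is $\odot$ otherwise.

\begin{definition}[IC curve~\cite{vassilev,munoz}]\label{def:ic}
Given a random pair of real numbers, let $p_{\sigma\tau}(\epsilon)$ be the probability that their symbols are $\sigma$ and $\tau$.
The IC curve of the pair is
\begin{equation}
\epsilon\mapsto\sum_{\sigma\ne\tau}h\big(p_{\sigma\tau}(\epsilon)\big),\qquad h(x)=-x\log_6x .
\end{equation}
\end{definition}

The \emph{isotropic walk} of step length $d$ starts at a uniform point $\vt_0$.
Its points and slopes are
\begin{equation}\label{eq:walk}
\vt_{i+1}=\vt_i+d\,\vd_i,\qquad \Delta C_i=\frac{C(\vt_{i+1})-C(\vt_i)}{d},
\end{equation}
where the $\vd_i$ are independent uniform unit vectors.
Each $\vt_i$ is uniform and independent of the directions.
As $d\to0$, two consecutive slopes therefore converge in distribution to
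\begin{equation}\label{eq:pair}
(X,X')=\big(\nabla C(\vt)\cdot\vd,\ \nabla C(\vt)\cdot\vd\,'\big),
\end{equation}
with $\vt,\vd,\vd\,'$ independent and uniform.
We reserve $H(\epsilon)$ for the IC curve of this pair.
Since $|X|$ has no positive atom, $H$ is the pointwise limit of the IC curves of the walk.
The analysis of Ref.~\cite{pwb} likewise replaces slopes by directional derivatives.
We return to $d>0$ in Sections~\ref{sec:long} and~\ref{sec:finite}.

\subsection{Earlier bounds}

Let $H_M=H(\epsM)$ be the maximum of the curve and let $\Phi$ be the standard normal distribution function.
For $H_M>2h(1/2)$, let $q\in(0,1/6]$ solve $H_M=4h(q)+2h(1/2-2q)$.
Theorem~2 of Ref.~\cite{pwb} concerns the gradient norm averaged along the walk, and for long walks it reads
\begin{equation}\label{eq:old}
\frac{\epsM\sqrt m}{\Phi^{-1}(1-2q)}\le\NG\le\frac{\epsM\sqrt m}{\Phi^{-1}(1/2+q)} .
\end{equation}
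Theorem~3 there adds $\NG\le\epsS\sqrt m/\Phi^{-1}(1-3\eta/2)$, where $\epsS$ is the first threshold with $H\le\eta$ and $\eta\le1/6$.
Both results are derived by taking $X$ to be normal with variance $\NG^2/m$.

We will see in Theorem~\ref{th:peak} that $H_M\le\frac23\log_69\approx0.8175$.
This forces $q<0.068$, so the two ends of Eq.~\eqref{eq:old} always differ by a factor larger than six for short steps.

\section{Exact relation between information content and the gradient norm}\label{sec:exact}

We first express $H(\epsilon)$ through two tail probabilities and relate them to each other.
Next we solve the entropy for one of them.
The two relations together give the main theorem.

\subsection{Distribution of consecutive slopes}

Let $\delta^{(1)}$ be one coordinate of a uniform unit vector in $\mathbb R^m$, and let $P(t)=\Pr(|\delta^{(1)}|>t)$.
As used in Ref.~\cite{pwb}, $(\delta^{(1)})^2$ has the beta distribution $\mathcal B(\frac12,\frac{m-1}2)$.
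The probability of a non-flat step at $\vt$ is $w_\epsilon=P(\epsilon/g)$, with $w_\epsilon=0$ when $g=0$.
Define
\begin{equation}
a(\epsilon)=\E w_\epsilon,\qquad b(\epsilon)=\E w_\epsilon^2,\qquad \norm f_*=\int_0^\infty2\epsilon\,|f(\epsilon)|\,{\rm d}\epsilon .
\end{equation}
Thus $a$ is the probability that one step is not flat, and $b$ is the probability that neither of two consecutive steps is flat.

\begin{lemma}\label{le:pairs}
We have $a^2\le b\le a$ and $\NG^2=m\norm a_*$.
The six probabilities that enter $H(\epsilon)$ are
\begin{equation}\label{eq:six}
p_{+-}=p_{-+}=\frac b4,\qquad p_{+\odot}=p_{\odot+}=p_{-\odot}=p_{\odot-}=\frac{a-b}2 .
\end{equation}
\end{lemma}

See Appendix~\ref{app:pairs} for the proof.
A constant gradient norm gives $b=a^2$.
In general the number $a(\epsilon)$ does not fix $b(\epsilon)$, but the function $a$ fixes the function $b$.

\begin{lemma}\label{le:factor}
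There is a random variable $V\in(0,1)$, whose distribution depends only on $m$, such that every landscape satisfies
\begin{equation}
b=Ta,\qquad\text{where}\quad (Tf)(\epsilon)=\E f(\epsilon/V).
\end{equation}
Moreover $\norm{Tf}_*\le\rho_m\norm f_*$ for all measurable $f$, with
\begin{equation}\label{eq:rho}
\rho_m=\E V^2=1-\frac{4}{(m-1)\,{\rm B}\!\left(\frac12,\frac{m-1}2\right)^2}
\end{equation}
and ${\rm B}$ the beta function.
The sequence $\rho_m$ decreases from $\rho_3=1/2$ to the limit $1-2/\pi$.
\end{lemma}

Appendix~\ref{app:factor} proves this and gives the distribution of $V$ explicitly.
The argument rests on the classical product rule for beta variables, which belongs to the theory of scale mixtures and multiply monotone functions~\cite{williamson,hashorva}.

\subsection{Inversion of the entropy}

We want to recover $a$ from $H$ and $b$, by a formula that also behaves well on inexact inputs.
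A concave function is the infimum of its tangent planes, so we solve each tangent plane of the entropy for $a$.
Let $L(x)=\ln(1/x)-1$ and $K=\{(u,v):0<v\le\frac18,\ v^2\le u\le\frac14\}$.
For numbers $H,b\ge0$ define
\begin{equation}\label{eq:Lambda}
\ell_{u,v}(H,b)=\left(1-\frac{L(u)}{4L(v)}\right)b+\frac{H\ln6-2u-4v}{2L(v)},\qquad
\Lambda(H,b)=\sup_{(u,v)\in K}\ell_{u,v}(H,b).
\end{equation}
The function $\Lambda$ depends neither on the landscape nor on $m$.

\begin{lemma}\label{le:invert}
The function $\Lambda$ is nondecreasing and $1$-Lipschitz in each argument, and $b\le\Lambda(H,b)\le b+H$.
Let $a,b$ be numbers with $a^2\le b\le a$, and let $p$ be the vector in Eq.~\eqref{eq:six}.
Then every $p'\in[0,1]^6$, with $H'=\sum_{\sigma\ne\tau}h(p'_{\sigma\tau})$, satisfies
\begin{equation}\label{eq:stable}
|\Lambda(H',b)-a|\le2\norm{p'-p}_1 .
\end{equation}
In particular, $a(\epsilon)=\Lambda\big(H(\epsilon),b(\epsilon)\big)$ for every landscape and every $\epsilon>0$.
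\end{lemma}

We prove this in Appendix~\ref{app:invert}.
The constraint $b\ge a^2$ is what keeps the slopes of $\Lambda$ between $0$ and $1$.

\subsection{Information content to compute the gradient norm}

Lemmas~\ref{le:factor} and~\ref{le:invert} give the closed equation $a=\Lambda(H,Ta)$.
It has the form of a discounted Bellman equation, and we solve it by the usual value iteration~\cite{blackwell}:
\begin{equation}\label{eq:iteration}
a_0=0,\qquad a_{k+1}(\epsilon)=\Lambda\big(H(\epsilon),(Ta_k)(\epsilon)\big),\qquad G_k=\sqrt{m\norm{a_k}_*}\,.
\end{equation}
The only inputs are $m$ and the IC curve.

\begin{theorem}[$H$ determines $\NG$]\label{th:main}
For every landscape and every $k\ge1$,
\begin{equation}\label{eq:main}
G_k\le\NG\le\frac{G_k}{\sqrt{1-\rho_m^k}}\le\frac{G_k}{\sqrt{1-2^{-k}}}.
\end{equation}
In particular, $\NG=\lim_kG_k$.
Furthermore, two landscapes with $m$ parameters have the same IC curve if and only if their gradient norms $\norm{\nabla C(\vt)}$ have the same distribution.
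\end{theorem}

Appendix~\ref{app:main} contains the proof.
The first bound is a single integral, $G_1^2=2m\int_0^\infty\epsilon\,\Lambda(H(\epsilon),0)\,{\rm d}\epsilon$, and it already fixes $\NG$ within a factor $\sqrt2$.
The factor is below $1.07$ for $k=3$ and below $1.01$ for $k=6$.
Unlike Eq.~\eqref{eq:old}, the theorem uses the whole curve.
This requires no further quantum measurements, because the curve is computed anyway in order to locate $\epsM$.
Theorem~\ref{th:counter} will show that the maximum alone cannot suffice.

\subsection{Information content with long steps}\label{sec:long}

Bounds with universal constants survive at every step length.
Let $W$ be a stationary reversible Markov chain on the parameter space.
Its slopes are cost differences divided by a step length that is symmetric in the two endpoints.
This covers Eq.~\eqref{eq:walk} for every $d$, and also a walk through independent uniform points.
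Put $\Sigma_W^2=m\E(\Delta C_0)^2$, and let $G_1^W$ be the first iterate of Eq.~\eqref{eq:iteration} for the IC curve of $(\Delta C_0,\Delta C_1)$.

\begin{theorem}[Bounds at every step length]\label{th:long}
Every landscape and every such walk satisfy
\begin{equation}\label{eq:long}
\sqrt{2/3}\;G_1^W\le\Sigma_W\le3\,G_1^W .
\end{equation}
For the isotropic walk, $\NG\ge\sqrt{2/3}\,G_1^W$ for all $d>0$.
If in addition $C$ has bandwidth $\Omega$ and $\Omega d\le1$, then $\NG\le2\sqrt3\,G_1^W$.
\end{theorem}

This is proved in Appendix~\ref{app:long}.
Some restriction on $d$ is necessary in the last statement.
The landscape $\cos(\theta_1+\dots+\theta_m)$ has $\Omega=1$ and $\NG=\sqrt{m/2}$, whereas $\Sigma_W\le2\sqrt m/d$.
Independent uniform points are typically a distance of order $\sqrt m$ apart.
A walk through them measures $\Sigma_W$, which need not be comparable to $\NG$.

\subsection{Information content from finite and noisy data}\label{sec:finite}

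Run $N$ independent isotropic walks, each with $S\ge2$ steps of length $d\le1$.
Suppose that, given the walks, the errors of the cost evaluations are independent and centered, with variance at most $\nu^2$.
Averaging $R$ measurements of $\hat O$ gives $\nu^2=\norm{\hat O}^2/R$.
Let $\hat H$ be the empirical IC curve of the $N(S-1)$ pairs of consecutive measured slopes.
Let $\hat G_k$ be the output of Eq.~\eqref{eq:iteration} on $\hat H$.

\begin{theorem}[$\hat H$ estimates $\NG$]\label{th:finite}
Let $C$ have bandwidth $\Omega$, and set
\begin{equation}
\zeta=\Omega d+\frac{\sqrt{2m}\,\nu}{d\,\NG},\qquad
\kappa=\frac{(\E g^6)^{1/3}}{\E g^2},\qquad
N_{\rm eff}=N\max\left\{1,\frac{(S-1)d^2}{6m}\right\}.
\end{equation}
Then, for every $k\ge1$,
\begin{equation}
\E\left|\frac{\hat G_k^2}{\NG^2}-1\right|\le2^{-k}+16\,\zeta(2+\zeta)+\frac{103\,\kappa}{\sqrt{N_{\rm eff}}}.
\end{equation}
\end{theorem}

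The proof, in Appendix~\ref{app:finite}, makes no attempt to optimize the constants.
For relative error $\gamma$ one takes $d$ of order $\gamma/\Omega$ and $\bigO(\kappa^2/\gamma^2)$ walks of two steps.
A single walk of $\bigO(m\Omega^2\kappa^2/\gamma^4)$ steps also works.

For the circuit in Eq.~\eqref{eq:cost}, put $\chi=m\Omega^2\norm{\hat O}^2/\NG^2$.
Bernstein's inequality $|\partial_iC|\le\Omega\norm{\hat O}$ gives $\kappa\le\chi^{2/3}$, and $R=\bigO(\chi/\gamma^4)$ shots per point suffice.
The total cost is thus polynomial in $\chi$ and $1/\gamma$.
For bounded degree, which includes local observables on constant-depth circuits of local gates, more is true.

\begin{corollary}[Optimal number of evaluations]\label{cor:optimal}
Fix $D\ge1$ and let $0<\gamma\le1/10$.
For every $m$ and every landscape of degree $D$, the IC of $\bigO(\gamma^{-2})$ exact evaluations yields $\NG^2$ within relative error $\gamma$ with probability at least $2/3$.
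The implied constant depends only on $D$.
If $m\ge40/\gamma^2$, every algorithm with this guarantee, adaptive or not, needs at least $1/(113\gamma^2)$ evaluations.
\end{corollary}

See Appendix~\ref{app:optimal}.
The lower bound uses a standard rotation-invariance argument, as in trace estimation~\cite{wimmer}.
We do not claim that IC outperforms the direct average of squared slopes.
The corollary says that reducing the data to their IC loses at most a constant factor.

\section{The maximum of information content as a test for barren plateaus}\label{sec:peak}

BPs are currently diagnosed from $\epsM$ and $H_M$~\cite{pwb,schmitt}, so we now ask what one point of the curve certifies.
Define
\begin{equation}
F(x)=2h\!\left(\frac{x^2}4\right)+4h\!\left(\frac{x(1-x)}2\right),\qquad H_*=F(2/3)=\frac23\log_69 .
\end{equation}

\begin{theorem}[One value of $H$ bounds the typical gradient]\label{th:peak}
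The following hold for every landscape and every $\epsilon>0$, in particular for $\epsilon=\epsM$.
\begin{enumerate}
\item[(i)] $H(\epsilon)\le H_*$. For $0<t<1/3$, the inequalities
\begin{equation}\label{eq:typical}
\frac{\epsilon}{P^{-1}(2/3-t)}\le\norm{\nabla C(\vt)}\le\frac{\epsilon}{P^{-1}(2/3+t)}
\end{equation}
hold on all but a fraction $(H_*-H(\epsilon))/t^2$ of the parameter space.
\item[(ii)] If $H(\epsilon)\ge F(1/3)\approx0.656$, then $F(x)=H(\epsilon)$ has a unique solution $x_H\in[1/3,2/3]$, and
\begin{equation}\label{eq:sharp}
\NG\ge\frac{\epsilon}{P^{-1}(x_H)} .
\end{equation}
For each $\epsilon$ and each value of $H(\epsilon)$ in $[F(1/3),H_*]$, some landscape attains equality.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:peak} gives the proof.
To compare with Eq.~\eqref{eq:old}, note that $\sqrt m\,P^{-1}(x)\to\Phi^{-1}(1-x/2)$ as $m\to\infty$.
At $H_M=0.8$ the lower bound rises from about $0.87\,\epsM\sqrt m$ to about $1.73\,\epsM\sqrt m$.
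At $H_M=H_*$, Eq.~\eqref{eq:old} allows pre-factors between about $0.91$ and $5.87$.
Part (i) forces the gradient norm to be constant in that case, with pre-factor $1/\Phi^{-1}(2/3)\approx2.32$.

Part (i) leaves out a small set, and that set can dominate $\NG$.
To see this, apply the rotations $e^{-{\rm i}\theta_iY_i/2}$ to $|0\rangle^{\otimes m}$.
The observables $\sum_iZ_i$ and $\sum_iZ_i+2^m(|0\rangle\langle0|)^{\otimes m}$ give
\begin{equation}
C_{\rm loc}=\sum_{i=1}^m\cos\theta_i,\qquad C_{\rm mix}=\sum_{i=1}^m\cos\theta_i+\prod_{i=1}^m(1+\cos\theta_i).
\end{equation}
The product term is a rescaled version of the narrow-gorge example of Ref.~\cite{cerezo}.

\begin{theorem}[$H_M$ and $\epsM$ do not control $\NG$]\label{th:counter}
As $m\to\infty$, the IC curves of $C_{\rm loc}$ and $C_{\rm mix}$ converge uniformly to the same limit.
For both, $H_M\to H_*$ and $\epsM\to\Phi^{-1}(2/3)/\sqrt2$, and $\epsS$ stays bounded for fixed $\eta>0$.
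However,
\begin{equation}
\norm{\nabla C_{\rm loc}}^2=\frac m2,\qquad \norm{\nabla C_{\rm mix}}^2=\frac m2\left[3+\left(\frac32\right)^{m-1}\right].
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:counter}.
Both upper bounds of Ref.~\cite{pwb} are $\bigO(\sqrt m)$ for $C_{\rm mix}$.
Outside the Gaussian model they can therefore fail, as bounds on $\NG$, by an exponential factor.
Theorem~\ref{th:main} does separate the two landscapes, because it weights the far tail of the curve.
Resolving that tail from data is expensive, and the factor $\kappa$ in Theorem~\ref{th:finite} accounts for this.

\section{Conclusions}\label{sec:conclusions}

We have shown that the short-step IC curve and the distribution of the gradient norm determine each other.
This replaces a model-dependent interval for $\NG$ by bounds that hold for every landscape and close geometrically.
The maximum of the curve keeps a precise meaning: when its height is close to $H_*$, its position gives the gradient norm at most points.

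Two questions remain open.
For long steps we recover $\Sigma_W$ only up to a constant, and we do not know the best constant.
Also, walks that order a fixed sample by nearest neighbors are not reversible Markov chains, so our theorems do not cover them.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{le:pairs}}\label{app:pairs}

Given $\vt$, the variables $X$ and $X'$ are independent, and each is distributed as $g\,\delta^{(1)}$.
Each therefore has the symbols $+,-,\odot$ with probabilities $w_\epsilon/2$, $w_\epsilon/2$ and $1-w_\epsilon$.
Multiplying these and averaging over $\vt$ gives Eq.~\eqref{eq:six}.
Jensen's inequality and $0\le w_\epsilon\le1$ give $a^2\le b\le a$.
Finally, $a(\epsilon)=\Pr(|X|>\epsilon)$, so $\norm a_*=\E X^2=\E g^2/m$. $\square$

\subsection{Proof of Lemma~\ref{le:factor}}\label{app:factor}

Put $\alpha=(m-1)/2$ and $\beta={\rm B}(\frac12,\alpha)$.
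Let $\xi,\xi'$ be independent copies of $(\delta^{(1)})^2$, with density $\beta^{-1}x^{-1/2}(1-x)^{\alpha-1}$ on $(0,1)$.
Expand $x^{-1/2}=\sum_{j\ge0}c_j(1-x)^j$, where $c_j=4^{-j}\binom{2j}j>0$.
Termwise integration gives
\begin{equation}
\Pr(\xi>x)=\frac1\beta\sum_{j\ge0}\frac{c_j}{\alpha+j}(1-x)^{\alpha+j}.
\end{equation}
The density of $\min(\xi,\xi')$ is twice the density of $\xi$ times this tail.
It is therefore a mixture of the densities $\mathcal B(\frac12,2\alpha+j)$ with the positive weights
\begin{equation}
\mu_j=\frac{2c_j\,{\rm B}(\frac12,2\alpha+j)}{(\alpha+j)\,\beta^2},
\end{equation}
which must sum to one.

Define $V>0$, independently of everything else, by choosing $j$ with probability $\mu_j$ and then drawing $V^2\sim\mathcal B(\frac12+\alpha,\alpha+j)$.
Given $j$, the $n$-th moment of $\xi V^2$ is, in terms of rising factorials,
\begin{equation}
\frac{(\frac12)_n}{(\frac12+\alpha)_n}\cdot\frac{(\frac12+\alpha)_n}{(\frac12+2\alpha+j)_n}=\frac{(\frac12)_n}{(\frac12+2\alpha+j)_n}.
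\end{equation}
These are the moments of $\mathcal B(\frac12,2\alpha+j)$, and moments determine a distribution on $[0,1]$.
Hence $\xi V^2$ is distributed as $\min(\xi,\xi')$, which means that $P(t)^2=\E P(t/V)$ for all $t\ge0$.
Setting $t=\epsilon/g$ and averaging over $\vt$ gives $b=Ta$.
The substitution $\epsilon\mapsto V\epsilon$ gives $\norm{Tf}_*\le\E V^2\,\norm f_*$.

It remains to compute $\E V^2=m\E\min(\xi,\xi')$.
Differentiation in $x$ verifies that
\begin{equation}
\E\big[(m\xi-1)\mathbf 1_{\xi<x}\big]=-\frac2\beta\,x^{1/2}(1-x)^\alpha .
\end{equation}
Consequently
\begin{equation}
\E V^2=2m\E[\xi\mathbf 1_{\xi<\xi'}]=1-\frac4{\beta^2}\int_0^1(1-x)^{2\alpha-1}{\rm d}x=1-\frac4{(m-1)\beta^2}.
\end{equation}
Let $I_n=\int_0^{\pi/2}\sin^nx\,{\rm d}x$.
From $\beta=2I_{m-2}$ and $nI_nI_{n-1}=\pi/2$ we get $\rho_m=1-\frac2\pi I_{m-1}/I_{m-2}$.
The ratio $I_{m-1}/I_{m-2}$ equals $\pi/4$ at $m=3$, increases by the Cauchy--Schwarz inequality, and tends to one. $\square$

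\subsection{Proof of Lemma~\ref{le:invert}}\label{app:invert}

For $(u,v)\in K$ we have
\begin{equation}\label{eq:L}
L(v)\ge\ln8-1>1,\qquad 0<L(u)\le L(v^2)=2L(v)+1\le3L(v).
\end{equation}
So $\ell_{u,v}$ has slope in $[1/4,1]$ with respect to $b$, slope in $(0,1)$ with respect to $H$, and a negative constant term.
This gives the monotonicity, the Lipschitz bounds and $\Lambda\le b+H$.
Taking $u=1/4$ and $v\to0$ gives $\Lambda\ge b$.

\emph{Upper bound in Eq.~\eqref{eq:stable}.}
By concavity, $-z\ln z\le u+L(u)z$ for $z\ge0$ and $u>0$, with equality at $z=u$.
Let $x'=p'_{+-}+p'_{-+}$ and let $y'$ be the sum of the other four entries of $p'$.
Then
\begin{equation}\label{eq:tangent}
H'\ln6\le2u+4v+L(u)\,x'+L(v)\,y' .
\end{equation}
Inserting this in Eq.~\eqref{eq:Lambda}, we obtain for any $b\ge0$
\begin{equation}\label{eq:ellbound}
\ell_{u,v}(H',b)\le b+\frac{y'}2+\frac{L(u)}{2L(v)}\left(x'-\frac b2\right).
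\end{equation}
For $p'=p$ we have $x'=b/2$ and $y'=2(a-b)$, so the right-hand side equals $a$.
For general $p'$ it is at most $a+\frac32\norm{p'-p}_1$, by Eq.~\eqref{eq:L}.

\emph{Lower bound.}
If $a=b$, use $\Lambda\ge b$.
Otherwise choose $u=b/4$ and $v=(a-b)/2$.
This point lies in $K$, because $0<v\le(a-a^2)/2\le1/8$ and $v^2\le a^2/4\le u\le1/4$.
For $p'=p$ it gives equality in Eq.~\eqref{eq:tangent}.
So $\ell_{u,v}(H,b)=a$, where $H=\sum h(p_{\sigma\tau})$.

For $z\in(0,1]$ and $z'\in[0,1]$ we have
\begin{equation}
-z\ln z+z'\ln z'\le|z-z'|\max\{1,\ln(1/z)\}.
\end{equation}
For $z'\le z$ this follows from $z'\ln z'\le z'\ln z$.
For $z'>z$ it holds because the derivative of $z\ln z$ is at most one on $(0,1]$.
Every entry of $p$ is at least $v^2$, and $1\le\ln(1/v^2)=2L(v)+2\le4L(v)$.
Hence $(H-H')\ln6\le4L(v)\norm{p'-p}_1$, which gives $\ell_{u,v}(H',b)\ge a-2\norm{p'-p}_1$. $\square$

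\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Lemmas~\ref{le:factor} and~\ref{le:invert} give $a=\Lambda(H,Ta)$.
Both $T$ and $\Lambda$ preserve order, so $0\le a_k\le a$ by induction.
The Lipschitz bound then yields
\begin{equation}
0\le a-a_{k+1}=\Lambda(H,Ta)-\Lambda(H,Ta_k)\le T(a-a_k).
\end{equation}
Therefore
\begin{equation}
0\le\norm a_*-\norm{a_k}_*=\norm{a-a_k}_*\le\rho_m^k\norm a_* .
\end{equation}
Since $m\norm a_*=\NG^2<\infty$ and $\rho_m\le1/2$, this is Eq.~\eqref{eq:main}.

By Lemma~\ref{le:pairs}, the distribution of $g$ determines $H$.
Conversely, $H$ determines every $a_k$, and hence $a$ almost everywhere.
Since $a$ is right-continuous, $H$ determines the distribution of $X^2$.
This is the distribution of $g^2\xi$, with $\xi\sim\mathcal B(\frac12,\frac{m-1}2)$ independent of $g$.
In particular $\Pr(g=0)=\Pr(X=0)$, and for real $t$
\begin{equation}
\E\big[|X|^{2{\rm i}t}\mathbf 1_{X\ne0}\big]=\E\big[g^{2{\rm i}t}\mathbf 1_{g>0}\big]\,
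\frac{\Gamma(\frac12+{\rm i}t)\,\Gamma(\frac m2)}{\Gamma(\frac12)\,\Gamma(\frac m2+{\rm i}t)} .
\end{equation}
The last factor never vanishes.
So $H$ determines the Fourier transform of the distribution of $\ln g$ on the event $g>0$, and with it the distribution of $g$. $\square$

\subsection{Proof of Theorem~\ref{th:long}}\label{app:long}

Fix $\epsilon$.
Let $p_{\sigma\tau}$ and $H_W$ be the pair probabilities and the IC of $W$, and let $A=\Pr(|\Delta C_0|>\epsilon)$.
Put $x=p_{+-}+p_{-+}$, let $y$ be the sum of the other four $p_{\sigma\tau}$ with $\sigma\ne\tau$, and put $s=x+y$.
We claim that
\begin{equation}\label{eq:pointwise}
A/9\le\Lambda(H_W,0)\le3A/2 .
\end{equation}
Integrating against $2m\epsilon\,{\rm d}\epsilon$ then gives Eq.~\eqref{eq:long}.
If $A=0$, then $H_W=0$ and the claim holds, so assume $A>0$.

By reversibility, $-\Delta C_0$ and $\Delta C_1$ are independent and identically distributed given $\vt_1$.
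With $r_\pm=\Pr(\pm\Delta C_1>\epsilon\mid\vt_1)$, this gives
\begin{equation}
p_{++}+p_{--}=2\E r_+r_-\le\E(r_+^2+r_-^2)=x .
\end{equation}
Stationarity gives $A=p_{++}+p_{--}+x+y/2$, so $x+y/2\le A\le2s$.
Equation~\eqref{eq:ellbound} with $b=0$ now yields $\Lambda(H_W,0)\le\frac32x+\frac12y\le\frac32A$.

By stationarity, each symbol is entered and left with equal probability.
Hence $p_{\sigma\tau}\le s/2$ for $\sigma\ne\tau$, and $H_W\ln6\ge s\ln(2/s)$.
This function of $s$ is concave on $[A/2,1]$, and its endpoint values satisfy $\frac A2\ln\frac4A\le\ln2$.
So $H_W\ln6\ge\frac A2\ln\frac4A$.
Choose $v=A/16$ and $u=v^2$, and write $z=\ln(1/A)\ge0$.
Then $2u+4v\le\frac{33}{128}A$, and
\begin{equation}
\Lambda(H_W,0)\ge A\,\frac{\ln2-\frac{33}{128}+z/2}{2(\ln16-1)+2z}\ge A\,\frac{0.43+z/2}{3.55+2z}\ge\frac A9 .
\end{equation}
This proves Eq.~\eqref{eq:pointwise}.

For the isotropic walk, write $C=\sum_{\vw}c_{\vw}\,e^{{\rm i}\vw\cdot\vt}$.
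Parseval's identity gives
\begin{equation}
\NG^2=\sum_{\vw}|c_{\vw}|^2\norm{\vw}^2,\qquad
\Sigma_W^2=\frac m{d^2}\sum_{\vw}|c_{\vw}|^2\,\E\big[2-2\cos(d\,\vw\cdot\vd)\big].
\end{equation}
We have $\E(\vw\cdot\vd)^2=\norm{\vw}^2/m$ and, for bandwidth $\Omega$,
\begin{equation}\label{eq:fourth}
\E(\vw\cdot\vd)^4=\frac{3\norm{\vw}^4}{m(m+2)}\le\frac{3\Omega^2\norm{\vw}^2}{m}.
\end{equation}
From $t^2-t^4/12\le2-2\cos t\le t^2$ we get $\Sigma_W\le\NG$ in general, and $\Sigma_W^2\ge(1-\Omega^2d^2/4)\NG^2$ for bandwidth $\Omega$.
Combining these with Eq.~\eqref{eq:long} gives the remaining statements. $\square$

\subsection{Proof of Theorem~\ref{th:finite}}\label{app:finite}

Let $\hat p(\epsilon)$ be the six empirical frequencies and $\hat a_k$ the empirical iterates.
Put $\mathcal E(\epsilon)=\norm{\hat p(\epsilon)-p(\epsilon)}_1$.
Lemma~\ref{le:invert} and $b=Ta$ give $|\hat a_{k+1}-a|\le T|\hat a_k-a|+2\mathcal E$.
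Since $\rho_m\le1/2$,
\begin{equation}\label{eq:propagate}
\left|\frac{\hat G_k^2}{\NG^2}-1\right|\le\frac{\norm{\hat a_k-a}_*}{\norm a_*}\le2^{-k}+\frac{4\norm{\mathcal E}_*}{\norm a_*}.
\end{equation}
To each measured pair $(\Delta C_{i-1},\Delta C_i)$ we associate the ideal pair $(\nabla C(\vt_i)\cdot\vd_{i-1},\nabla C(\vt_i)\cdot\vd_i)$, which is distributed as in Eq.~\eqref{eq:pair}.
Let $\tilde p$ be the empirical frequencies of the ideal pairs.
Then $\mathcal E\le\mathcal E_1+\mathcal E_2$, with $\mathcal E_1=\norm{\hat p-\tilde p}_1$ and $\mathcal E_2=\norm{\tilde p-p}_1$.

\emph{Step length and noise.}
Let $Y$ be either slope of a measured pair and let $X$ be its ideal counterpart.
Without noise, Parseval's identity, the bound $|e^{{\rm i}t}-1-{\rm i}t|\le t^2/2$ and Eq.~\eqref{eq:fourth} give $\E(Y-X)^2\le\frac34\Omega^2d^2\,\E X^2$.
Noise adds at most $\sqrt2\,\nu/d$ in root mean square.
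Hence $\E(Y-X)^2\le\zeta^2\E X^2$.

Consider the integral of $2\epsilon$ over the thresholds at which $X$ and $Y$ have different symbols.
It equals $|X^2-Y^2|$ if $XY\ge0$, and $\max(X^2,Y^2)$ otherwise.
In both cases it is at most $|X-Y|(|X|+|Y|)$.
By Cauchy--Schwarz, its mean is at most $\zeta(2+\zeta)\E X^2$.
A pair has two slopes, and changing the symbols of one pair changes the vector of counts by at most two in the $1$-norm.
Since $\E X^2=\norm a_*$, we conclude that
\begin{equation}\label{eq:e1}
\E\norm{\mathcal E_1}_*\le4\zeta(2+\zeta)\norm a_* .
\end{equation}

\emph{Sampling error.}
We first show that ${\rm Var}\,\tilde p_{\sigma\tau}\le p_{\sigma\tau}/N_{\rm eff}$.
In one walk, let $f_i$ indicate that the $i$-th ideal pair has symbols $\sigma\tau$.
Each $f_i$ has variance at most $p_{\sigma\tau}$, and so does their average.
This settles the case $N_{\rm eff}=N$.

For the other case, note that the transition operator of the walk has eigenvalue $\E\cos(d\norm{\vw}\delta^{(1)})$ on $e^{{\rm i}\vw\cdot\vt}$.
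Let $r\le1$ be the length of the first three coordinates of $\vd$, so that $\E r^2=3/m$.
Given $r$, the coordinate $\delta^{(1)}$ is uniform on $[-r,r]$.
The eigenvalue is thus the mean of $\sin(t)/t$ at $t=d\norm{\vw}r$.
We have $|\sin(t)/t|\le1-\min(t^2,1)/7$, by the Taylor series for $t\le1$ and by $\sin1<6/7$ for $t\ge1$.
As $d\le1$, all eigenvalues with $\vw\ne0$ have modulus at most $\lambda=1-3d^2/(7m)$.

The variable $f_i$ depends only on $(\vt_{i-1},\vd_{i-1},\vd_i)$.
For $j\ge i+2$, the points $\vt_{i+1}$ and $\vt_{j-1}$ are separated by $j-i-2$ independent steps, so $|{\rm Cov}(f_i,f_j)|\le\lambda^{j-i-2}p_{\sigma\tau}$.
The average over one walk therefore has variance at most
\begin{equation}
\frac{p_{\sigma\tau}}{S-1}\left(3+\frac2{1-\lambda}\right)\le\frac{6m\,p_{\sigma\tau}}{(S-1)d^2},
\end{equation}
as required.

The six probabilities sum to at most $2a$, so Cauchy--Schwarz gives $\E\mathcal E_2\le\sqrt{12a/N_{\rm eff}}$.
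Let $M=(\E X^6)^{1/6}$.
Markov's inequality gives $\sqrt{a(\epsilon)}\le\min(1,M^3/\epsilon^3)$, and hence $\norm{\sqrt a}_*\le3M^2$.
From $\E(\delta^{(1)})^6\le15/m^3$ we get $M^2\le15^{1/3}\kappa\norm a_*$.
Thus
\begin{equation}\label{eq:e2}
\E\norm{\mathcal E_2}_*\le\frac{3\sqrt{12}\cdot15^{1/3}\,\kappa}{\sqrt{N_{\rm eff}}}\,\norm a_* .
\end{equation}
Insert Eqs.~\eqref{eq:e1} and~\eqref{eq:e2} in Eq.~\eqref{eq:propagate}, and use $12\sqrt{12}\cdot15^{1/3}<103$. $\square$

\subsection{Proof of Corollary~\ref{cor:optimal}}\label{app:optimal}

Weissler~\cite{weissler} proved that the map $e^{{\rm i}n\theta}\mapsto r^{|n|}e^{{\rm i}n\theta}$ is a contraction from $L^p$ to $L^q$ on the circle when $1<p\le q<\infty$ and $0\le r\le\sqrt{(p-1)/(q-1)}$.
Apply it in each coordinate with $p=2$ and $q=6$.
This shows that $\norm f_{L^6}\le5^{D/2}\norm f_{L^2}$ for every $f$ of degree $D$.
Hence
\begin{equation}
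(\E g^6)^{1/3}\le\sum_i\norm{\partial_iC}_{L^6}^2\le5^D\E g^2 .
\end{equation}
So $\kappa\le5^D$, and we may take $\Omega=D$.
Use Theorem~\ref{th:finite} with $\nu=0$, $S=2$, $k$ of order $\log(1/\gamma)$, $d$ of order $\gamma/D$ and $N$ of order $25^D/\gamma^2$.
With suitable constants the expected relative error is at most $\gamma/3$, and Markov's inequality gives the first statement.

For the lower bound, take $C=\sum_ic_i\cos\theta_i$ with independent normal coefficients of mean zero and common variance $s\in\{1,1+6\gamma\}$.
By Chebyshev's inequality, $\NG^2=\norm{\vec c}^2/2$ lies within a factor $1\pm\gamma$ of $sm/2$, except with probability $2/(m\gamma^2)\le1/20$.
Since $(1+\gamma)^2<(1+6\gamma)(1-\gamma)^2$, the algorithm identifies $s$ with probability above $3/5$ in both cases.
The two distributions of its output are therefore at total variation distance at least $1/5$.

Each evaluation is a linear measurement of $\vec c$.
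Orthogonalize each measurement against the previous ones.
By rotation invariance, $Q$ adaptive evaluations can then be simulated from $Q$ independent normal variables of variance $s$, without knowing $s$.
The relative entropy between the two cases is at most $\frac Q2[6\gamma-\ln(1+6\gamma)]\le9Q\gamma^2$.
Pinsker's inequality gives $1/25\le9Q\gamma^2/2$, so $Q\ge1/(113\gamma^2)$. $\square$

\subsection{Proof of Theorem~\ref{th:peak}}\label{app:peak}

(i) The six probabilities in Eq.~\eqref{eq:six} sum to $2a-\frac32b=\frac23-\frac32\E(w_\epsilon-\frac23)^2$.
Equation~\eqref{eq:tangent} with $u=v=1/9$ therefore gives
\begin{equation}
H(\epsilon)\ln6\le\frac23\ln9-\frac32(\ln9-1)\,\E\left(w_\epsilon-\tfrac23\right)^2 .
\end{equation}
Since $9/2>e^{3/2}$, we have $\frac32(\ln9-1)>\ln6$, and so
\begin{equation}\label{eq:deficit}
\E\left(w_\epsilon-\tfrac23\right)^2\le H_*-H(\epsilon).
\end{equation}
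Equation~\eqref{eq:typical} is equivalent to $|w_\epsilon-2/3|\le t$, so Markov's inequality proves (i).

(ii) For $0<x<1$, the point $(u,v)=(x^2/4,\,x(1-x)/2)$ lies in $K$.
If $x<2/3$, then $u<v$ and
\begin{equation}
F'(x)\ln6=xL(u)+2(1-2x)L(v)\ge(2-3x)L(v)>0 .
\end{equation}
So $x_H$ exists and is unique.
We have $0<a<1$, because $H(\epsilon)>0$ and $\epsilon>0$.
Apply Eq.~\eqref{eq:tangent} at the point $(u,v)$ that corresponds to $x=a$.
Together with Eq.~\eqref{eq:L}, it gives
\begin{equation}
\big(H(\epsilon)-F(a)\big)\ln6\le\left(\tfrac12L(u)-2L(v)\right)(b-a^2)\le0 .
\end{equation}
Hence $a\ge x_H$.

Define $\Psi(r)=P(r^{-1/2})$ for $r>0$ and $\Psi(0)=0$, so that $a=\E\Psi(g^2/\epsilon^2)$.
The density $\varphi$ of $|\delta^{(1)}|$ is proportional to $(1-t^2)^{(m-3)/2}$ on $[0,1)$ and vanishes beyond.
At $t=r^{-1/2}$ we have $\Psi'(r)=t^3\varphi(t)/2$, which first increases and then decreases.
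Thus $\Psi$ is convex on some interval $[0,r_1]$ and concave on $[r_1,\infty)$.

Let $t_0=P^{-1}(x_H)$ and $r_0=t_0^{-2}$.
Since $\varphi$ is nonincreasing and $x_H\ge1/3$,
\begin{equation}\label{eq:intercept}
r_0\Psi'(r_0)=\frac{t_0\varphi(t_0)}2\le\frac{1-x_H}2\le x_H=\Psi(r_0).
\end{equation}
If $r_0\le r_1$, convexity and $\Psi(1)=0$ would give $\Psi(r_0)\le(r_0-1)\Psi'(r_0)$.
This contradicts Eq.~\eqref{eq:intercept}, because $\Psi'(r_0)>0$.
So $r_0>r_1$, and the tangent at $r_0$ lies above $\Psi$ on $[r_1,\infty)$.
By Eq.~\eqref{eq:intercept} the tangent is nonnegative at $r=0$, so by convexity it also lies above $\Psi$ on $[0,r_1]$.
Taking expectations,
\begin{equation}
x_H\le a\le x_H+\Psi'(r_0)\left(\frac{\NG^2}{\epsilon^2}-r_0\right),
\end{equation}
which proves Eq.~\eqref{eq:sharp}.

The landscape $C=(\epsilon/t_0)\,{\rm dist}(\theta_1,2\pi\mathbb Z)$ has $g=\epsilon/t_0$ almost everywhere.
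It satisfies $H(\epsilon)=F(x_H)$ and attains equality. $\square$

\subsection{Proof of Theorem~\ref{th:counter}}\label{app:counter}

Let $\Pi_i=\prod_{j\ne i}(1+\cos\theta_j)$.
For $C_{\rm loc}$ we have $g^2=\sum_i\sin^2\theta_i$, and for $C_{\rm mix}$ we have $g^2=\sum_i(1+\Pi_i)^2\sin^2\theta_i$.
The variable $\Pi_i$ is independent of $\theta_i$, with $\E\Pi_i=1$ and $\E\Pi_i^2=(3/2)^{m-1}$.
This gives the two average norms.

On the other hand, $\E\sqrt{1+\cos\theta}=2\sqrt2/\pi<1$, so
\begin{equation}
\E\max_i\sqrt{\Pi_i}\le m\left(\frac{2\sqrt2}\pi\right)^{m-1}\longrightarrow0 .
\end{equation}
By the law of large numbers, $g^2/m\to1/2$ in probability for both landscapes.
Hence $(X,X')$ converges in distribution to two independent normal variables of variance $1/2$.
The functions $a$ and $b$ converge to $a_\infty(\epsilon)=2\Phi(-\sqrt2\,\epsilon)$ and to $a_\infty^2$.
The convergence is uniform, because they are tail functions and the limiting distributions are continuous.
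As $h$ is uniformly continuous on $[0,1]$, the curve $H$ converges uniformly to $F\circ a_\infty$.

The computation leading to Eq.~\eqref{eq:deficit}, with $w_\epsilon$ replaced by a constant $x\in[0,1]$, gives $F(x)\le H_*-(x-2/3)^2$.
So $H_M\to H_*$ and $a_\infty(\epsM)\to2/3$, which means $\epsM\to\Phi^{-1}(2/3)/\sqrt2$.
Finally, choose $\epsilon_0$ with $F(a_\infty(\epsilon_0))<\eta$.
Then $\epsS\le\epsilon_0$ for all large $m$. $\square$

\end{document}
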